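# Size versus Width in Concurrent Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized reachability game, Eve faces an unknown number of opponents, and each edge of the arena constrains that number. Such games are solved by building the knowledge game or by computing antichains of knowledge sets. We ask how far these methods can be improved, for every finite set of constraints. Let $N$ be the size and $w$ the width of the lattice of knowledge sets, once dominated numbers of opponents are discarded. The knowledge game of an arena with $M$ edges has size $O(MN)$. We give an antichain algorithm that, after preprocessing the constraints, solves acyclic arenas in time $O(Mw)$ up to a logarithmic factor.

We then prove three lower bounds. They use non-deterministic arenas that are polynomially larger than the table of constraints, and than $w$ in the acyclic case. First, algorithms that apply the predecessor rule with subsumption must derive $\Omega(MN)$ elements in general, and $\Omega(Mw)$ on acyclic arenas. Second, no turn-based reachability game of size $(MN)^{1-\varepsilon}$ can replace the knowledge game, if it has to be correct for every choice of targets. Both bounds are unconditional. Third, unless circuit satisfiability can be solved exponentially faster than by exhaustive search, no algorithm that is almost linear in $M$ saves a power of $N$, or of $w$ on acyclic arenas, along any uniform sequence of constraint sets. Under the same assumption, such a sequence is intractable whenever $N$ grows superpolynomially.

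## 1 Introduction

**Parameterized verification.** Many protocols are meant to work for any number of participants, and parameterized verification checks all their instances at once [14]. Synthesis adds a difficulty: the controller may not know which instance it runs in.

**Concurrent parameterized games.** Bertrand, Bouyer and Majumdar [4] model this situation by a game in which Eve must reach a target against a fixed but hidden number $k$ of opponents. Every edge carries a constraint on $k$, so Eve learns about $k$ as she plays. Recording what she has learnt yields a turn-based game, the *knowledge game*. They show that the problem is in PTIME when the constraints are intervals, and PSPACE-complete when they are finite unions of intervals.

Bertrand, Bouyer and Staquet [5] observe that Eve's winning region is downward-closed, and compute its maximal elements with two antichain algorithms. In their experiments, antichains are much faster than an exploration of the knowledge game on some arenas, and much slower on others. They leave open which features of an arena are responsible. Behind this lies a more basic question. Are there constraints that generate many knowledge sets and yet admit a shortcut, through antichains or by any other means?

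**Contributions.** We study this question in the worst case over the arenas built from an arbitrary fixed set $\mathcal F$ of constraints. We attach to $\mathcal F$ a lattice of size $N$ and width $w$. Arenas have $M$ edges.

1. After a preprocessing of $\mathcal F$, arenas can be solved in time $O(MN)$, and acyclic ones in time $O(Mw\log 2w)$ (Theorem 3.1).
2. Algorithms based on the predecessor rule, including both of [5], must derive $\Omega(MN)$ elements on some arenas, and $\Omega(Mw)$ on some acyclic ones (Theorem 4.3).
3. For some arenas, every turn-based reachability game that is equivalent for all choices of targets has size at least $(MN)^{1-\varepsilon}$. The loss is only polylogarithmic when $N$ is polynomial in $M$ (Theorem 5.1). This is our main result. It needs no complexity assumption.
4. Under a hypothesis on circuit satisfiability, and along any uniform sequence of constraint sets, no algorithm that is almost linear in $M$ improves the exponents of $N$ and $w$ in item 1. If $N$ grows superpolynomially, no algorithm that is polynomial in $M$ improves the exponent of $N$ (Theorem 5.3).

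The lower bounds use non-deterministic arenas. They require $M$ to exceed a polynomial in the size of the table of $\mathcal F$, and in $w$ for acyclic arenas. In item 3, the degree of this polynomial depends on $\varepsilon$.

In this sense, antichains save a factor of about $N/w$ on acyclic arenas, and the saving vanishes as soon as cycles through a single vertex are allowed. The difficulty is that nothing is known about $\mathcal F$ except a count of its intersections. We build a small arena in which Eve has to evaluate a given circuit on every knowledge set, including comparable ones.

**Related work.** Antichains were introduced for games of imperfect information in [10]. The closest results to ours concern generalized reachability games, which correspond to one particular lattice, the Boolean one. Fijalkow and Horn [13] solve them in time $O(2^eM)$ for $e$ colors. They show that the memory needed by the two players is given by the size and the width of that lattice. Width also measures memory for safety objectives [9]. Conditional optimality is known for some individual objectives, such as generalized Büchi [8]. Lower bounds that hold for every class of instances follow the model of Marx's theorem on treewidth [17].

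Several ingredients are classical. Chain decompositions are a standard way of compressing orders [11, 15]. Simulating negation by counting comes from slice functions [3]. Boolean functions defined by games are studied in [19]. Our unconditional bound applies Razborov's approximation method [20] to Andreev's function [2], as Alon and Boppana did [1]. That method is known to extend to cyclic circuits read as least fixed-points [18, 7]. We need greatest fixed-points, and handle them by bounding the length of chains of approximators.

A refutation of the Exponential Time Hypothesis has been announced (see [6, 16]). We use neither that hypothesis nor its strong form.

## 2 Concurrent Parameterized Games over Fixed Constraints

We follow the model of [4, 5]. Logarithms are in base 2.

**Definition 2.1 (Arena).** An *arena* consists of finite sets $V$ of vertices and $\Sigma$ of actions, a target $t\in V$, and a set $\nabla(v,a,v')\subseteq\mathbb N_{>0}$ for each $(v,a,v')\in V\times\Sigma\times V$. The triple is an *edge* if this set, its *constraint*, is non-empty. An action is *enabled* at $v$ if it labels an edge leaving $v$. In that case we require $\bigcup_{v'}\nabla(v,a,v')=\mathbb N_{>0}$.

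No edge leaves $t$. Any other vertex without outgoing edges is a *dead end*. We assume that no vertex is isolated, so an arena with $M$ edges has at most $2M$ vertices.

A *$k$-play* is a maximal path whose constraints all contain $k$. A strategy chooses an enabled action from the path seen so far. Eve *wins from $(v,K)$* if she has a strategy under which, for every $k\in K$, all $k$-plays from $v$ reach $t$. She *wins the arena* if she wins from $(v_0,\mathbb N_{>0})$, for a given initial vertex $v_0$. To *solve* the arena is to decide this.

**Definition 2.2 (Knowledge lattice).** A *constraint system* is a finite family $\mathcal F=\{A_1,\dots,A_m\}$ of non-empty subsets of $\mathbb N_{>0}$, one of which is $\mathbb N_{>0}$. An *$\mathcal F$-arena* takes all its constraints in $\mathcal F$. The *type* of $k$ is $\tau(k)=\{A\in\mathcal F\mid k\in A\}$. Let $P$ contain one number of each inclusion-maximal type, and let $n=|P|$. The *knowledge lattice*, with the empty set omitted, is
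$$\mathcal L=\Big\{P\cap\bigcap S\ \Big|\ S\subseteq\mathcal F\Big\}\setminus\{\emptyset\}.$$
Its *size* is $N=|\mathcal L|$. Its *width* $w$ is the largest size of an antichain for inclusion.

Algorithms receive $\mathcal F$ as its $m\times n$ membership *table*, and edges carry indices of constraints. For finite unions of intervals, the table is computable in polynomial time.

By maximality, $\{p\}=P\cap\bigcap\tau(p)$ belongs to $\mathcal L$ for every $p\in P$. Chains have at most $n$ elements, and $\mathcal L$ can be partitioned into $w$ chains by Dilworth's theorem [11]. Hence
$$n\le w\le N\le nw\le w^2\qquad\text{and}\qquad N\le 2^m.$$

**Example 2.3.** Each of the following systems also contains $\mathbb N_{>0}$, and $e\ge2$.

| Constraints | $N$ | $w$ |
|---|---|---|
| intervals $[i,j]$ with $j<n$, and $[i,\infty)$ with $i\le n$ | $n(n+1)/2$ | $n$ |
| $\{i\}$ and its complement for $i\le e$, as in benchmarks of [5] | $2^e+e$ | $\ge\binom e{\lfloor e/2\rfloor}$ |
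| complements of the $e$ blocks of a partition | $2^e-1$ | $\binom e{\lfloor e/2\rfloor}$ |
| affine hyperplanes of $\mathbb F_2^e$, with points $\{1\},\dots,\{2^e-1\},[2^e,\infty)$ | $2^{\Theta(e^2)}$ | $2^{\Theta(e^2)}$ |

An arena over the third system is a generalized reachability game with $e$ colors. An edge has color $i$ if it excludes block $i$, and $t$ has all colors.

**Knowledge game.** The third item below is the characterization of [4, 5].

**Lemma 2.4.** *In every $\mathcal F$-arena:*

1. *If Eve wins from $(v,K)$, she wins from $(v,K')$ for all $K'\subseteq K$.*
2. *For $S\subseteq\mathcal F$, she wins from $(v,\bigcap S)$ if and only if she wins from $(v,P\cap\bigcap S)$.*
3. *Her winning pairs form the least set $X$ that contains all $(t,K)$ and $(v,\emptyset)$ and is closed under the* predecessor rule*: if $a$ is enabled at $v$ and $(v',K\cap\nabla(v,a,v'))\in X$ for all $v'$, then $(v,K)\in X$.*

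*Proof.* Item 1 is clear. For item 2, every $k\in\bigcap S$ satisfies $\tau(k)\subseteq\tau(p)$ for some $p\in P$. Then $p\in\bigcap S$, and every $k$-play is a $p$-play.

For item 3, the pairs in $X$ are winning by induction. From a pair outside $X$, any strategy admits a maximal path that stays outside $X$ and thus avoids $t$. Its knowledge sets are non-empty, decrease, and take finitely many values. So it is a $k$-play for some $k\in K$. ∎

In this paper, the *knowledge game* is that of [4] restricted to $P$. Eve moves from $(v,K)\in V\times\mathcal L$ to some $(v,K,a)$. Adam then moves to some $(v',K\cap\nabla(v,a,v'))$ with a non-empty second component. This game has size $O(MN)$. By Lemma 2.4, Eve wins it from $(v_0,P)$ if and only if she wins the arena.

**Derivations.** A *derivation* is a finite sequence of *facts* $(v,K)$, where $K\subseteq\mathbb N_{>0}$ is arbitrary. A fact $(v,K')$ *covers* $(v,K)$ if $K\subseteq K'$. Each fact $(v,K)$ with $v\ne t$ must be justified by an action $a$ enabled at $v$: every pair $(v',K\cap\nabla(v,a,v'))$ with a non-empty second component is covered by an earlier fact. A *derivation for the arena* is one that covers $(v_0,P)$.

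By Lemma 2.4, facts are winning, and Eve wins the arena if and only if it has a derivation. The non-empty elements inserted by either algorithm of [5] form a derivation. So do those of any variant that reorders or prunes the applications of the predecessor rule.

## 3 An Antichain Algorithm

We fix a partition of $\mathcal L$ into $w$ chains. A downward-closed subset of $\mathcal L$ meets each chain in a prefix, so it can be stored as $w$ counters. Time is measured on a RAM.

**Theorem 3.1.** *After a preprocessing of $\mathcal F$ in time polynomial in $m+N$, the following holds. Consider an $\mathcal F$-arena with $M$ edges, of which $M^\circ$ leave a vertex lying on a cycle. Its winning pairs in $V\times\mathcal L$ can be computed in time*
$$O(Mw\log 2n+M^\circ N),$$
*using $O(Mw)$ further memory words. The time is also $O(MN)$.*

*Proof.* The preprocessing lists $\mathcal L$ by increasing cardinality, tabulates $K\cap A$ for $K\in\mathcal L$ and $A\in\mathcal F$, and computes the chains by bipartite matching. Testing membership in a stored set then takes constant time.

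We treat the strongly connected components in reverse topological order. The target and the dead ends are immediate. Let $v$ be another vertex lying on no cycle. All its successors have been treated, so the predecessor rule tests a pair $(v,K)$ in time linear in the out-degree of $v$. A binary search finds the winning prefix of each chain. In total this takes $O(w\log2n)$ tests, and also $O(N)$ tests.

Now let $Z$ be a component containing a cycle. We go through $K\in\mathcal L$ by increasing cardinality. The rule for $v\in Z$ refers to pairs $(v',K')$ with $K'\subseteq K$. Their status is already known unless $v'\in Z$ and $K'=K$. The winning vertices of $Z\times\{K\}$ are thus given by an attractor computation, in time linear in the number of edges leaving vertices of $Z$. We increment their counters for the chain of $K$. ∎

## 4 Sweeping the Knowledge Lattice

We treat two cases in parallel.

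- In the *general case*, arenas are arbitrary, and we set $\kappa=N$ and $\sigma=m+n$.
- In the *acyclic case*, arenas are acyclic, and we set $\kappa=w$ and $\sigma=m+w$.

### 4.1 Gadgets

From given vertices we define new ones.

- The vertex $g_1\vee\dots\vee g_j$ has $j$ actions. The $i$-th labels a single edge to $g_i$, with constraint $\mathbb N_{>0}$. For $j=0$ we get a dead end $\bot$.
- The vertex $g_1\wedge\dots\wedge g_j$ has one action. It labels edges to $g_1,\dots,g_j$ and $t$, all with constraint $\mathbb N_{>0}$.
- For $A\in\mathcal F$ and $g\neq t$, the vertex $\langle A\rangle g$ has one action. It labels an edge to $g$ with constraint $A$ and an edge to $t$ with constraint $\mathbb N_{>0}$. We let $\langle A\rangle t=t$.

At any non-empty knowledge set, the first two behave as a disjunction and a conjunction. Eve wins from $(\langle A\rangle g,K)$ if and only if she wins from $(g,K\cap A)$.

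For $K\in\mathcal L$, let $\langle K\rangle g$ apply in sequence all $\langle A\rangle$ with $K\subseteq A$. On subsets of $P$, this intersects the knowledge with $K$. For $p\in P$ and $Z\subseteq\mathbb N_{>0}$, put
$$\mathsf{out}_p=\langle\{p\}\rangle\bot,\qquad \mathsf{in}_Z=\bigwedge_{p\in P\setminus Z}\mathsf{out}_p.$$
For $K\subseteq P$, Eve wins from $(\mathsf{out}_p,K)$ if and only if $p\notin K$. She wins from $(\mathsf{in}_Z,K)$ if and only if $K\subseteq Z$. The vertices $\mathsf{out}_p$ use $O(mn)$ edges in total.

**Example 4.1.** A threshold circuit gives an acyclic $\mathcal F$-arena with $O(mn+n^2)$ edges that is winning exactly when at least $\lfloor n/2\rfloor$ of the $\mathsf{out}_p$ are. Among all subsets of $\mathbb N_{>0}$, it has $\binom n{\lfloor n/2\rfloor}$ maximal winning sets. The algorithms of [5] compute all of these, so they can take exponential time even for intervals. Theorem 3.1 avoids this by staying in $\mathcal L$.

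These gadgets let Eve prove that $K\subseteq A$. She cannot prove that $K\not\subseteq A$ directly, since winning is downward-closed. We obtain such negative information through a loop.

For $K\subseteq P$, let $\chi(K)\in\{0,1\}^m$ have a 1 in position $j$ when $K\subseteq A_j$. An element $K\in\mathcal L$ is the intersection of $P$ with the constraints marked in $\chi(K)$. In particular, $\chi$ is injective on $\mathcal L$. We write $|x|$ for the number of ones in a vector $x$.

Fix a vertex $\mathsf{root}\ne t$, to be defined later. For $0\le j\le m$ and $0\le c\le m+1$, define
$$\mathsf{drop}(j,c)=\begin{cases}\mathsf{root}&\text{if }c=0,\\ t&\text{if }c>0,\ j=m,\\ \mathsf{drop}(j+1,c)\wedge\langle A_{j+1}\rangle\,\mathsf{drop}(j+1,c-1)&\text{otherwise.}\end{cases}$$
From $\mathsf{drop}(0,c)$, Adam chooses $c$ distinct constraints, intersects the knowledge with them, and returns to $\mathsf{root}$.

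Let $f(x)=f_0+\sum_jf_jx_j$ be an affine form over $\mathbb F_2$. For $0\le c\le j\le m$ and $\beta\in\mathbb F_2$, define
$$\begin{aligned}
\mathsf{claim}_f(j,c,\beta)&=\mathsf{claim}_f(j+1,c,\beta)\vee\big(\mathsf{in}_{A_{j+1}}\wedge\mathsf{claim}_f(j+1,c+1,\beta+f_{j+1})\big)\quad(j<m),\\
\mathsf{claim}_f(m,c,0)&=\mathsf{drop}(0,c+1),\qquad\mathsf{claim}_f(m,c,1)=\bot,
\end{aligned}$$
and let $\mathsf{claim}_f=\mathsf{claim}_f(0,0,f_0)$. Each form costs $O(m^2)$ edges, and the shared part costs $O(m^2+mn)$.

In words, Eve declares a vector $x\le\chi(K)$ with $f(x)=0$, and Adam answers with $|x|+1$ constraints. If she has omitted a constraint containing $K$, he can return to $\mathsf{root}$ without teaching her anything.

Intersecting all facts of a derivation with $P$ gives a derivation of the same length. From now on we assume that all facts have their sets included in $P$.

**Lemma 4.2.** *Let $K\in\mathcal L$.*

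1. *Suppose that $f(\chi(K))=0$ and that Eve wins from $(\mathsf{root},K')$ for every $K'\subsetneq K$ in $\mathcal L$. Then she wins from $(\mathsf{claim}_f,K)$.*
2. *Suppose that a derivation contains a fact $(\mathsf{claim}_f,K')$ with $K'\supseteq K$, and that no earlier fact covers $(\mathsf{root},K)$. Then $K'=K$ and $f(\chi(K))=0$.*

*Proof.* For item 1, Eve declares $x=\chi(K)$. Among any $|x|+1$ constraints, one does not contain $K$. So Adam can only return to $\mathsf{root}$ with a strictly smaller set.

For item 2, follow the justifications from $(\mathsf{claim}_f,K')$ through the vertices $\mathsf{claim}_f(j,c,\beta)$. Each step leads to an earlier fact whose set contains $K'$. The actions used define a vector $x$. If $x_j=1$, some fact covers $(\mathsf{in}_{A_j},K')$, so $K'\subseteq A_j$. Therefore
$$x\le\chi(K')\le\chi(K).$$
There is no fact at $\bot$. Hence $f(x)=0$, and an earlier fact covers $(\mathsf{drop}(0,|x|+1),K)$.

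Suppose that $x\ne\chi(K)$. Then some $|x|+1$ constraints contain $K$. Following the corresponding edges through $\mathsf{drop}$ keeps $K$ covered, and leads to an earlier fact covering $(\mathsf{root},K)$. This is excluded. So $x=\chi(K')=\chi(K)$, which gives $K'\subseteq K$ and $f(\chi(K))=0$. ∎

### 4.2 The length of derivations

**Theorem 4.3.** *There is a constant $c$ such that the following holds for every $\mathcal F$, in both cases. Every $\mathcal F$-arena with $M$ edges that Eve wins has a derivation with at most $2M\kappa$ facts. For every $M\ge c\sigma^2$, some $\mathcal F$-arena with at most $M$ edges is won by Eve, and all its derivations have at least $M\kappa/2$ facts.*

*Proof.* In the general case, list the winning pairs of $V\times\mathcal L$ in the order in which the predecessor rule produces them. In the acyclic case, list the maximal winning elements of $\mathcal L$ at each vertex, in reverse topological order. This gives the upper bounds.

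For the lower bounds, take a path $\mathsf{root}=u_1,\dots,u_L$ of unary disjunctions, with $L=\lceil M/2\rceil$. We show that $\kappa$ facts are needed at each $u_j$.

In the general case, $u_L$ leads to $\mathsf{claim}_0$, for the zero form, and $v_0=\mathsf{root}$. By Lemma 4.2(1) and induction on $K$, Eve wins from every $(\mathsf{root},K)$.

Consider a derivation for this arena, $K\in\mathcal L$ and $j\le L$. Since $(\mathsf{root},P)$ is covered, there is a first fact $(u_j,K')$ with $K'\supseteq K$. No earlier fact covers $(\mathsf{root},K)$. Some earlier fact $(\mathsf{claim}_0,K'')$ has $K''\supseteq K'$. By Lemma 4.2(2), $K''=K$. So $(u_j,K)$ itself is a fact, for every $K\in\mathcal L$.

In the acyclic case, let $K_1,\dots,K_w$ be an antichain. Let $u_L$ lead to $\bigvee_i\mathsf{in}_{K_i}$, and let $v_0=\bigwedge_i\langle K_i\rangle\mathsf{root}$. Eve wins this arena, and a derivation must cover every $(u_j,K_i)$. The only subset of $P$ that contains $K_i$ and is winning at $u_j$ is $K_i$ itself.

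In both cases the arena has $L+O(\sigma^2)$ edges. ∎

The long path in this proof could simply be contracted. To rule out all such shortcuts, we replace it with a circuit.

### 4.3 Evaluating a circuit on every knowledge set

An arena may have designated dead ends, called *ports*. For a set $Y$ of ports, $\mathcal A[Y]$ is obtained from $\mathcal A$ by giving each port in $Y$ an edge to $t$ with constraint $\mathbb N_{>0}$. In effect, these ports become targets.

A *circuit* $C(z,y)$ is acyclic and has binary gates $\wedge$ and $\vee$. Its inputs are constants, literals over $z_1,\dots,z_\lambda$, and unnegated variables $y$. We identify the variables $y$ with ports, and an assignment to them with a set $Y$.

The next lemma is a standard hashing argument, proved in Appendix A.

**Lemma 4.4.** *Let $\mathcal X\subseteq\mathbb F_2^m$ have $N\ge1$ elements, and let $\lambda\ge1$ satisfy $2^\lambda\ge N$. In time polynomial in $2^\lambda$ and $m$, one can find at most $3\lambda2^\lambda/N$ affine maps $h:\mathbb F_2^m\to\mathbb F_2^\lambda$ whose images $h(\mathcal X)$ cover $\mathbb F_2^\lambda$.*

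**Proposition 4.5.** *In both cases, let $\lambda\ge1$ satisfy $2^\lambda\ge\kappa$, and let $C(z,y)$ be a circuit. There are $J\le3\lambda2^\lambda/\kappa$ $\mathcal F$-arenas $\mathcal A_1,\dots,\mathcal A_J$, each with $O(|C|+\lambda\sigma^2)$ edges, such that for every $Y$:*
$$\text{Eve wins all of }\mathcal A_1[Y],\dots,\mathcal A_J[Y]\iff C(z,Y)=1\text{ for all }z\in\{0,1\}^\lambda.$$
*After a computation that is polynomial in $2^\lambda$ and $m$ and does not depend on $C$, each arena can be built in time quasi-linear in $|C|+\lambda\sigma^2$.*

*Proof.* Turn the gates of $C$ into vertices, its constants into $t$ and $\bot$, and its variables $y$ into ports. Let $\mathsf{root}$ be a unary disjunction leading to the output. It remains to implement the literals.

*General case.* We build one arena for each map $h=(h_1,\dots,h_\lambda)$ given by Lemma 4.4 for $\mathcal X=\chi(\mathcal L)$. The literal "$z_i=\beta$" is the vertex $\mathsf{claim}_{h_i+\beta}$, and $v_0=\mathsf{root}$. It suffices to show that Eve wins if and only if
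$$C\big(h(\chi(K)),Y\big)=1\quad\text{for all }K\in\mathcal L.\tag{1}$$

Assume (1). We show by induction on $K\in\mathcal L$ that Eve wins from $(\mathsf{root},K)$. By Lemma 4.2(1), she wins at $K$ from every literal that is true under $h(\chi(K))$. She therefore wins at $K$ from every true gate, and from $\mathsf{root}$. Taking $K=P$, she wins the arena.

Conversely, take a derivation for the arena and $K\in\mathcal L$. Consider the facts that precede the first one covering $(\mathsf{root},K)$. Call a vertex $g$ *marked* if one of these facts covers $(g,K)$. The output is marked. A marked literal is true under $h(\chi(K))$, by Lemma 4.2(2). A marked port lies in $Y$, and $\bot$ is not marked. A marked conjunction has both inputs marked, and a marked disjunction has at least one. By induction on the circuit, all marked gates are true. This proves (1).

*Acyclic case.* Let $K_1,\dots,K_w$ be an antichain. Cover $\{0,1\}^\lambda$ with $\lceil2^\lambda/w\rceil$ lists of $w$ vectors, and build one arena for each list $z^1,\dots,z^w$. The literal "$z_i=\beta$" is
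$$\bigvee\{\mathsf{in}_{K_j}\mid z^j_i=\beta\},$$
and $v_0=\bigwedge_j\langle K_j\rangle\mathsf{root}$. Since the $K_j$ are incomparable, Eve wins from a literal at $K_j$ exactly when it is true under $z^j$. So she wins if and only if $C(z^j,Y)=1$ for all $j$.

The bounds on size and time are read off the constructions. ∎

In the general case, every cycle of these arenas goes through $\mathsf{root}$.

## 5 Can the Knowledge Game Be Beaten?

We address two questions for an arbitrary constraint system.

**Q1.** Can arenas be reduced to substantially smaller turn-based games?

**Q2.** Can they be solved substantially faster, by any method?

### 5.1 Smaller games

Any single arena is equivalent to a trivial game, either won or lost. So Q1 is only meaningful if the reduction is required to work for varying targets.

Let $\mathcal A$ be an arena with ports. Consider a turn-based game $\mathcal H$ with an initial vertex, a target, and one vertex without successors for each port of $\mathcal A$. We call $\mathcal H$ *equivalent* to $\mathcal A$ if, for every $Y$, Eve wins $\mathcal A[Y]$ exactly when she can force a visit to the target or to $Y$ in $\mathcal H$. The *size* of $\mathcal H$ is its number of vertices and edges. We place no restriction on how $\mathcal H$ is obtained from $\mathcal A$.

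The knowledge game, with the copies of $t$ and of each port merged, is equivalent to $\mathcal A$ and has size $O(MN)$.

**Theorem 5.1.** *There is a constant $c$ such that, for every constraint system $\mathcal F$ and every $M\ge\max\{c,(m+n)^5\}$, some $\mathcal F$-arena with ports and at most $M$ edges has no equivalent turn-based game of size less than*
$$(MN)^{\,1-c\frac{\log\log(MN)}{\log M}}.$$

When $N$ is polynomial in $M$, the bound is $MN/(\log M)^{O(1)}$. Since $\log N\le m$, the bound is at least $(MN)^{1-\varepsilon}$ once $M\ge(m+n)^{c(\varepsilon)}$, even if $N$ is exponential in $M^{1/c(\varepsilon)}$.

The proof uses a lower bound for *monotone systems*. These are circuits of binary gates $\wedge$ and $\vee$ over variables and constants, in which cycles are allowed. Such a system *computes* the value of its output in its least solution.

**Lemma 5.2.** *Let $d\ge2$ and let $q$ be a prime power. Put*
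$$u=\lceil d(d\ln q+3)\rceil,\qquad r=\lceil9d\ln q+9\rceil,\qquad R=d!\,r^d.$$
*Assume $u\le q$, and fix $I\subseteq\mathbb F_q$ of size $u$. Every monotone system computing*
$$\Phi(y)=\bigwedge_{\pi\in\mathbb F_q[T],\ \deg\pi<d}\ \ \bigvee_{a\in I}y_{a,\pi(a)}$$
*has at least $q^d/R^3$ gates.*

The proof is in Appendix B.

*Proof of Theorem 5.1.* All implicit constants are absolute, and we take $M$ large.

*Parameters.* Let $\Lambda=\log(MN)$. Since $\log N\le m\le M^{1/5}$, we have $\Lambda\le2M^{1/5}$. Let $q=2^b$ be the largest power of two that is at most $M/(c_1\Lambda^2)$, for a constant $c_1$ fixed below. Then $q=\Omega(M^{3/5})$ and $b\ge\frac12\log M$. Put
$$d=1+\max\{1,\lceil(\log N)/b\rceil\},\qquad\lambda=(d-1)b.$$
Then $2^\lambda=q^{d-1}\ge N$ and $db\le2\Lambda$. It follows that
$$d\le4\Lambda/\log M,\qquad r=O(\Lambda),\qquad ub=O(\Lambda^2).$$
In particular $u\le q$ and $\lambda\le q$, so Lemma 5.2 applies.

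*The circuit.* Read $z\in\{0,1\}^\lambda$ as the coefficients of a polynomial $\pi_z$ of degree less than $d$ without constant term. Let
$$C(z,y)=\bigwedge_{\alpha\in\mathbb F_q}\ \bigvee_{a\in I}y_{a,\,\alpha+\pi_z(a)},\qquad\text{so that}\qquad\bigwedge_zC(z,y)=\Phi(y).$$
Fix a basis $e_1,\dots,e_b$ of $\mathbb F_q$ over $\mathbb F_2$, and fix $a\in I$. The coordinates $s_1,\dots,s_b$ of $\pi_z(a)$ are parities of bits of $z$. They and their negations cost $O(b\lambda)$ gates. Starting from $y^0_{a,\alpha}=y_{a,\alpha}$, compute
$$y^j_{a,\alpha}=(\neg s_j\wedge y^{j-1}_{a,\alpha})\vee(s_j\wedge y^{j-1}_{a,\alpha+e_j})\qquad(1\le j\le b,\ \alpha\in\mathbb F_q).$$
This costs $O(bq)$ gates and gives $y^b_{a,\alpha}=y_{a,\alpha+\pi_z(a)}$. Hence $|C|=O(ubq)=O(\Lambda^2q)$.

*The arenas.* Proposition 4.5 gives $J\le3\lambda q^{d-1}/N$ arenas. Each has $O(\Lambda^2q+\Lambda M^{2/5})$ edges, which is at most $M$ for a suitable $c_1$.

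Suppose that each has an equivalent game of size at most $S$. The attractor equations of such a game form a monotone system with $O(S)$ gates over the ports. The conjunction of these $J$ systems computes $\Phi$. By Lemma 5.2, $JS=\Omega(q^d/R^3)$, so
$$S=\Omega\Big(\frac{qN}{\lambda R^3}\Big)=\Omega\Big(\frac{MN}{\Lambda^3R^3}\Big).$$
Finally, $R\le(dr)^d=\Lambda^{O(d)}$. The loss is therefore $\Lambda^{O(\Lambda/\log M)}=(MN)^{O(\log\Lambda/\log M)}$. ∎

### 5.2 Faster algorithms

The games are in PSPACE for finite unions of intervals [4], so superpolynomial time bounds need an assumption. We use the following one.

> **(H)** There is no $\gamma>0$ for which satisfiability of Boolean circuits with $\ell$ inputs and at most $2^{\gamma\ell}$ gates can be decided in deterministic time $O(2^{(1-\gamma)\ell})$.

The circuits in (H) are unrestricted and may be exponentially large. A failure of (H) would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [21].

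A sequence $(\mathcal F_i)$ of constraint systems is *uniform* if, for some constant $a$, we have $2\le N_i<N_{i+1}\le N_i^a$ and the table of $\mathcal F_i$ is computable from $i$ in time $O(N_i^a)$. The four sequences of Example 2.3 are uniform, from $n=2$ or $e=2$ on.

**Theorem 5.3.** *Assume (H). Let $(\mathcal F_i)$ be uniform and $0<\varepsilon<1$. Even after a preprocessing of $\mathcal F_i$ in time polynomial in $N_i$, no deterministic algorithm solves, for all $i$:*

1. *$\mathcal F_i$-arenas in time $M^{1+o(1)}N_i^{1-\varepsilon}$;*
2. *acyclic $\mathcal F_i$-arenas in time $M^{1+o(1)}w_i^{1-\varepsilon}$;*
3. *$\mathcal F_i$-arenas in time $(M+m_i+n_i)^{O(1)}N_i^{1-\varepsilon}$, provided that $\log N_i/\log(m_i+n_i)\to\infty$.*

*Proof.* Suppose that such an algorithm exists. Use the acyclic case of Section 4 for item 2, and the general case otherwise. Put $M_i=\lceil\kappa_i^\delta\rceil$. For items 1 and 2, take for $\delta$ a large integer. For item 3, take a small positive rational. In each case, for all large $i$, we have $M_i\ge\sigma_i^5$, and arenas with at most $M_i$ edges are solved in time $O((M_i\kappa_i)^{1-\theta})$ for some constant $0<\theta<1$.

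Choose a constant $b\ge1$ such that $M_i\kappa_i\le N_i^b$ and all work depending only on $i$ takes time $O(N_i^b)$. This work consists of computing $\mathcal F_1,\dots,\mathcal F_{i+1}$ and their lattices, the preprocessing, and the initial computation of Proposition 4.5 for $\lambda=\lceil\log\kappa_i\rceil$.

Let $D$ be a circuit with $\ell$ inputs and at most $2^{\gamma\ell}$ gates, with $\ell$ large. Take the largest $i$ with $N_i\le2^{\ell/(2b)}$, and drop the index $i$. By uniformity and $\kappa\ge\sqrt N$, there is a constant $0<\eta<1$, independent of $\gamma$, such that $\kappa,M\ge2^{\eta\ell}$. We set $\gamma=\theta\eta/3$.

Let $\mu=\lfloor\log M-\gamma\ell\rfloor-c_2$ for a large constant $c_2$. Then $\mu\ge0$ and $\lambda+\mu\le\ell$. Split the inputs of $D$ as $(z,z',z'')$, with $\lambda$ bits in $z$ and $\mu$ bits in $z'$. For each value of $z''$, form
$$C(z)=\bigwedge_{z'}\neg D(z,z',z''),$$
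with negations pushed to the inputs. It has $O(2^{\mu+\gamma\ell})$ gates. Proposition 4.5 reduces the validity of $C$ to $O(\ell)$ arenas, and these have at most $M$ edges by the choice of $c_2$.

The circuit $D$ is unsatisfiable if and only if Eve wins all these arenas, for all $z''$. Building and solving them takes time
$$O(2^{\ell/2})+2^{\ell-\lambda-\mu}\,\ell^{O(1)}\big(M+(M\kappa)^{1-\theta}\big).$$
Since $2^{\lambda+\mu}=\Theta(M\kappa2^{-\gamma\ell})$, the second term is at most
$$2^{(1+\gamma)\ell}\,\ell^{O(1)}\big(\kappa^{-1}+(M\kappa)^{-\theta}\big)\le2^{(1-2\gamma)\ell}\,\ell^{O(1)}.$$
This contradicts (H). ∎

### 5.3 Complexity classes

By Theorem 3.1, a sequence of systems is tractable if $N$ is polynomial in $m+n$. By Theorem 5.3(3), under (H), a uniform sequence is intractable if $N$ grows faster than every such polynomial. At the top of the scale, the hardness proof of [4] can be transplanted to any system.

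**Proposition 5.4.** *Suppose that the table of $\mathcal F_i$ has size polynomial in $i$ and that $N_i\ge2^i$. Then solving acyclic $\mathcal F_i$-arenas, with $\mathcal F_i$ part of the input, is PSPACE-hard under polynomial-time reductions with polynomial advice.*

*Proof.* Write each $K\in\mathcal L$ as $P\cap B_1\cap\dots\cap B_j$ with $B_1,\dots,B_j\in\mathcal F_i$ and $j$ minimal. Let $b$ be the largest $j$ that occurs. Then $N_i\le(m_i+1)^b$, so $b=\Omega(i/\log i)$.

For a set that needs $b$ constraints, minimality gives $p_1,\dots,p_b\in P$ with $p_j\in B_{j'}$ exactly when $j\ne j'$. These data, with the table, are the advice.

Take a prenex quantified Boolean formula in negation normal form, with at most $b/2$ variables. The quantifier on $x_j$ becomes the disjunction or conjunction of $\langle B_{2j}\rangle g$, for true, and $\langle B_{2j-1}\rangle g$, for false. Here $g$ is the vertex for the rest of the formula. The literals $x_j$ and $\neg x_j$ become $\mathsf{out}_{p_{2j}}$ and $\mathsf{out}_{p_{2j-1}}$.

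After an assignment, the knowledge is non-empty, and Eve wins from exactly the true literals. So she wins if and only if the formula is true. ∎

**Example 5.5.** Assume (H). For intervals, the time $O(Mn^2)$ cannot be improved to $M^{1+o(1)}n^{2-\varepsilon}$, although acyclic arenas take only $O(Mn\log n)$. Generalized reachability games with $e$ colors cannot be solved in time $(M+e)^{O(1)}(2-\varepsilon)^e$. For hyperplanes, the problem can be solved in quasi-polynomial time but not in polynomial time.

We can now answer both questions.

**A1.** No, for every constraint system, up to the loss and within the range stated in Theorem 5.1.

**A2.** No, under (H) and in the sense of Theorem 5.3, once the factor $N/w$ has been saved on acyclic arenas.

## 6 Conclusion

Two numbers attached to the constraints govern the worst-case cost of concurrent parameterized reachability games: the size of the knowledge lattice in general, and its width on acyclic arenas. For derivations this holds unconditionally and up to constant factors. For equivalent turn-based games, the bound in terms of size is unconditional too. For arbitrary algorithms, it rests on (H).

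Our gadgets need non-determinism, and we do not know which parameter governs deterministic arenas. The loop of Lemma 4.2 also needs infinite plays to be losing. Whether safety games with cycles can be solved in time close to $Mw$ remains open.

## References

[1] N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.

[2] A. E. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Dokl.* 31, 1985.

[3] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] N. Bertrand, P. Bouyer, A. Majumdar. Concurrent parameterized games. *FSTTCS*, 2019.

[5] N. Bertrand, P. Bouyer, G. Staquet. Antichains for concurrent parameterized games. *GandALF*, 2026. arXiv:2505.13460.

[6] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

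[7] B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.

[8] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer. Conditionally optimal algorithms for generalized Büchi games. *MFCS*, 2016.

[9] T. Colcombet, N. Fijalkow, F. Horn. Playing safe. *FSTTCS*, 2014.

[10] M. De Wulf, L. Doyen, J.-F. Raskin. A lattice theory for solving games of imperfect information. *HSCC*, 2006.

[11] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.

[12] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[13] N. Fijalkow, F. Horn. The surprising complexity of generalized reachability games. arXiv:1010.2420, 2010.

[14] S. M. German, A. P. Sistla. Reasoning about systems with many processes. *J. ACM* 39, 1992.

[15] H. V. Jagadish. A compression technique to materialize transitive closure. *ACM Trans. Database Syst.* 15, 1990.

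[16] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[17] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[18] K. Nakayama, A. Maruoka. Loop circuits and their relation to Razborov's approximation model. *Inf. Comput.* 119, 1995.

[19] A. Pauly. Parameterized games and parameterized automata. arXiv:1809.03093, 2018.

[20] A. A. Razborov. Lower bounds for the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* 31, 1985.

[21] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.* 42, 2013.

## A Details on Section 4

*Proof of Lemma 4.4.* We choose $\lambda$ linear forms one after the other. A random linear form separates two distinct vectors with probability $1/2$. By the method of conditional expectations, we can find a form that separates at least half of the pairs of $\mathcal X$ not yet separated.

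After $\lambda$ steps, at most $\binom N2/2^\lambda<N/2$ pairs remain. A fiber with $j$ elements contains at least $j-1$ pairs. So the image $Z$ of $\mathcal X$ has more than $N/2$ elements.

A random translate of $Z$ contains any given point with probability greater than $N/2^{\lambda+1}$. We repeatedly pick the translate that covers the most uncovered points. After $J=\lceil2\lambda2^\lambda/N\rceil$ steps, at most $2^\lambda e^{-\lambda}<1$ points are uncovered. Each translate is the image of $\mathcal X$ under an affine map, and $J\le3\lambda2^\lambda/N$. ∎

## B Details on Section 5

*Proof of Lemma 5.2.* Suppose that a system with $S<q^d/R^3$ gates computes $\Phi$. Exchange $\wedge$ with $\vee$, and 0 with 1. View an input of the new system as a set $x\subseteq U=I\times\mathbb F_q$. The output is true in the *greatest* solution exactly when $x$ contains some graph
$$G_\pi=\{(a,\pi(a))\mid a\in I\},\qquad\deg\pi<d.$$
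Any $d$ points of $U$ lie in at most one $G_\pi$.

**Closed families.** Call a subset of $U$ *small* if it has fewer than $d$ elements. A *sunflower* is a collection of distinct sets whose pairwise intersections all equal the same set, its *core*. A family of small sets is *closed* if it contains all small supersets of its members, and the core of every sunflower formed by $r$ of its members. An intersection of closed families is closed, so every family $\mathcal B$ of small sets has a closure $\mathrm{cl}(\mathcal B)$. A family *accepts* $x$ if one of its members is included in $x$.

By the Erdős–Rado lemma [12], any collection of more than $j!\,r^j$ sets of size $j$ contains a sunflower of $r+1$ sets. Since $\sum_{j<d}j!\,r^j\le R$, so does any collection of more than $R$ small sets. This has two consequences.

(a) *A closed family has at most $R$ minimal members.* Otherwise, $r$ of them form a sunflower. Its core is a member, and is strictly included in one of them.

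(b) *A strict chain $\mathcal B_0\subsetneq\dots\subsetneq\mathcal B_s$ of closed families has $s\le R$.* Pick $X_i\in\mathcal B_i\setminus\mathcal B_{i-1}$ for each $i\ge1$. If $s>R$, some $r+1$ of these sets form a sunflower. Let $i$ be the largest of their indices. The other $r$ sets lie in $\mathcal B_{i-1}$. Hence so does the core, and so does its superset $X_i$, a contradiction.

**Approximating the greatest solution.** Assign to the variable $\xi\in U$ the family of small sets containing $\xi$. Assign the empty family to the constant 0, and the family of all small sets to the constant 1. These families are closed and stay fixed.

Initially, give every gate the family of all small sets. To *update* a gate whose inputs have families $\mathcal B$ and $\mathcal B'$, replace its family by $\mathcal B\cap\mathcal B'$ for a conjunction, and by $\mathrm{cl}(\mathcal B\cup\mathcal B')$ for a disjunction. Perform updates as long as one of them changes a family.

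Both operations are monotone, so the families only shrink. By (b), the process stops after at most $SR$ updates.

**The final family of the output is non-empty.** Say that an update of a conjunction *spoils* $\pi$ if there are minimal members $X\in\mathcal B$ and $X'\in\mathcal B'$ with $X\cup X'\subseteq G_\pi$ and $|X\cup X'|\ge d$. A pair $(X,X')$ determines at most one such $\pi$. By (a), an update spoils at most $R^2$ polynomials. Since $SR^3<q^d$, some $\pi$ is never spoiled.

We claim that, at all times, every gate or input that is true in the greatest solution for $G_\pi$ has a family accepting $G_\pi$. This holds initially.

- A true disjunction has a true input. The family of that input accepts $G_\pi$, and so does the updated family.
- A true conjunction has two true inputs. Their families have minimal members $X,X'\subseteq G_\pi$. As $\pi$ is not spoiled, $X\cup X'$ is small, so it lies in $\mathcal B\cap\mathcal B'$.

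The claim follows. The output is true for $G_\pi$, so its final family has a member $X_0$.

**A negative input is accepted.** Let $x$ contain each point of $U$ independently with probability $1-1/d$. Any given small set, and in particular $X_0$, is included in $x$ with probability at least $(1-1/d)^{d-1}\ge1/e$. The probability that $x$ contains some graph is at most $q^de^{-u/d}\le e^{-3}$.

The final family of a disjunction can be obtained from the union of the final families of its inputs by a sequence of steps. Each step takes a sunflower of $r$ current members whose core is missing, and adds this core with its small supersets. Fix such a sequence for each disjunction. It has at most $q^{2d}$ steps, since this bounds the number of small sets.

Call a step *bad* if $x$ contains the core but none of the $r$ members. Outside the core, the members are disjoint. So a step is bad with probability at most $(1-1/e)^r\le e^{-r/3}$. The probability that some step is bad is at most
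$$Sq^{2d}e^{-r/3}\le e^{-3}.$$

Since $1/e>2e^{-3}$, there is a set $x\supseteq X_0$ that contains no graph and for which no step is bad. Mark the gates and inputs whose final family accepts $x$. Then:

- a marked variable belongs to $x$, and the constant 0 is not marked;
- a marked conjunction has both inputs marked;
- a marked disjunction has a marked input, because no step is bad.

By the Knaster–Tarski theorem, all marked gates are true in the greatest solution for $x$. The output is marked, since $X_0\subseteq x$. Yet $x$ contains no graph, a contradiction. ∎
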